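# A Short Proof of the Constrained Bandit Guarantee under Customer Disengagement

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Theorem 2 of Bastani, Harsha, Perakis and Singhvi (2022) concerns customers who may leave after a bad recommendation. It states that a bandit algorithm confined to a small product set has $\tilde{\mathcal O}(\sqrt T)$ regret for an explicit fraction of them. We give a simpler proof.

**Academic / Practical Relevance:** This theorem is the main justification for restricting a catalog before learning begins. Our proof also identifies which customers benefit.

**Methodology:** We exhibit one Euclidean ball of customers who never leave and whose favorite product survives the restriction. We bound its probability by symmetry and Markov's inequality. One regret argument then covers linear and nonlinear utilities together.

**Results:** We recover the original fraction and both regret bounds with their constants unchanged. The printed statement needs two corrections, for which we give counterexamples. Products must range over the unit sphere, as in the original proof, rather than the cube. The explicit regret bounds also require a long enough horizon.

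**Managerial Implications:** For tolerant customers, the guaranteed fraction tends to 100% as the prior concentrates. The original bound never exceeds 40%.

*Key words:* bandits, recommendation systems, disengagement, Gaussian measure

## 1. Introduction

A platform learns a new customer's tastes by experimenting, but an unsuitable recommendation may end the relationship. Bastani et al. (2022), henceforth BHPS, propose the Constrained Bandit for this problem. It first selects a product set of diameter at most $\gamma$, and then learns optimistically within that set.

BHPS prove their guarantee in three steps. They bound the probability that the best product is retained, using an $\ell_1$ relaxation and a concentration lemma. They then bound a conditional probability of engagement, using a sharp Gaussian tail estimate. Finally, they import two regret theorems, one for linear and one for nonlinear utilities.

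We replace both probability estimates with a single set. Take the ball of radius $\gamma/2$ around the mean preference, and slide it away from the origin until its members tolerate every retained product. Sliding only narrows the range of directions in the ball, so its members' favorite products remain available.

### 1.1. Main Contributions

1. *One set of customers:* Lemma 2 gives retention, engagement and the probability bound. It needs no conditioning, union bound or Gaussian tail estimate.

2. *One regret argument:* Lemma 3 replaces both imported regret theorems with a direct proof for the confidence widths of BHPS. We use no lemma of BHPS and no published regret bound.

3. *A correct statement:* The printed theorem fails on the cube (Proposition 1) and at short horizons (Proposition 2). Theorem 1 makes these two corrections and places no further restriction on the numerical parameters. We also verify the shape of the constrained set, which BHPS assert without proof (Lemma 1).

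### 1.2. Related Literature

*Customer Disengagement:* The model, the algorithm and the plan of reducing to an ordinary bandit are due to BHPS. Theirs is the only earlier proof of the theorem that we know. Johari and Schmit (2018) and Ben-Porat et al. (2022) study other models of abandonment.

*Bandits:* The first two steps of Lemma 3 are standard. They combine the method of mixtures (de la Peña et al. 2004), monotonicity of the score (Filippi et al. 2010), and the elliptical potential (Dani et al. 2008, Abbasi-Yadkori et al. 2011).

The third step uses the known fact that curved action sets force exploration (Banerjee et al. 2023, Fan et al. 2025, Güçlü et al. 2026). The closest result is by Ben Yahmed et al. (2026), who save essentially a factor $\sqrt{\log T}$ for linear rewards on smooth, strongly convex bodies. We obtain the saving needed on a spherical cap by comparing two volumes.

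*Geometry:* The symmetry bound for a shifted Gaussian ball is classical (see Li and Shao 2001), and we include its short proof. Lemma 1 cites the spherical isodiametric inequality, which goes back to E. Schmidt, in the form given by Böröczky and Sagmeister (2020).

## 2. Problem Formulation

A customer has an unknown preference vector $u\sim\mathcal P=\mathcal N(\bar u,\sigma^2d^{-2}I_d)$, where $\|\bar u\|=1$ and $\sigma>0$. Unless stated otherwise, products are unit vectors, so her favorite is $V_*=u/\|u\|$. We take $d\ge2$; Remark 1 covers $d=1$.

Recommending $a_t$ yields feedback $Y_t=\mu(u^\top a_t)+\varepsilon_t$. Given the past and $a_t$, the noise is centered and $\xi$-subgaussian, with $\xi>0$. The link $\mu$ is continuously differentiable, with $0<c_\mu\le\mu'\le k_\mu$ on its domain. For the identity link, $c_\mu=k_\mu=1$. For other links, $Y_{max}>0$ denotes the utility bound assumed by BHPS.

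*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_G=\sqrt{x^\top Gx}$, and $x_+=\max\{x,0\}$.

### 2.1. Disengagement Model

Fix $\rho>0$ and $p\in(0,1]$. A product $v$ is *tolerable* if $u^\top v\ge\rho$. After any other recommendation, the customer leaves with probability $p$ and earns zero utility from then on. BHPS consider customers for whom $V_*$ is tolerable and has positive utility.

### 2.2. Performance Metric

The regret $\mathcal R(T,u)$ is $T\mu(u^\top V_*)$ minus the customer's expected total utility. The *fraction of satisfied customers*, FSC, is the $\mathcal P$-probability that $\mathcal R(T,u)=\mathcal O(T^\nu)$ for some $\nu<1$. For $0<\gamma<1$, the lower bound of BHPS on FSC is

$$F=\frac{(1-2de^{-C_1})\left(\sqrt{4+C_2^2}-C_2\right)e^{-C_2^2/2}}{2\sqrt{2\pi}},$$

where

$$C_1=\frac{1-\sqrt{1-\gamma^2/4}}{\sigma},\qquad C_2=\frac{d\rho}{\sigma(1-\gamma)}.$$

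Their statement names the cube $[-1,1]^d$ as the product space, and there the bound fails.

**Proposition 1 (Failure on the Cube).** *On $[-1,1]^3$, there are parameters with $F>0.39$ for which every policy confined to a fixed set of diameter at most $\gamma$ has $FSC\le1/4$.*

Their proof, however, computes on the sphere. It takes the best product for $\bar u$ to be $\bar u$ itself. Its constant $\bar d$, defined in §3.2, is the distance from the center to the rim of a spherical cap of diameter $\gamma$. We therefore work on the sphere, where their norm bound is $L=1$.

## 3. Constraining Exploration

### 3.1. Constrained Bandit Algorithm

*Step 1: Constrained Exploration.* On the sphere, the product selection problem $\mathbf{OP}(\gamma)$ maximizes the surface integral of $\mathcal C(v)=\mathcal P(u^\top v\ge\rho)$ over closed sets of Euclidean diameter at most $\gamma$. Let $\theta=\arcsin(\gamma/2)$.

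**Lemma 1.** *The unique solution of $\mathbf{OP}(\gamma)$ is the cap $\Xi=\{v:\|v\|=1,\ \bar u^\top v\ge\cos\theta\}$.*

*Step 2: Bandit Learning.* The first product is uniform on $\Xi$. For $t\ge2$, the algorithm forms an estimate $\hat u_t$ and recommends

$$a_t\in\arg\max_{v\in\Xi}\left\{\hat u_t^\top v+\beta_t\|v\|_{G_t^{-1}}\right\},\qquad G_t=\lambda I+\sum_{i<t}a_ia_i^\top,$$

where $\lambda>0$. The widths are those in Eq. (7) of BHPS:

$$\beta_t=\begin{cases}\xi\sqrt{d\log((1+t)T)}+\sqrt\lambda\,\rho/\gamma&\text{if }\mu(x)=x,\\[2pt] \tilde C\sqrt{4d\log(t)\log(2dT)}&\text{otherwise,}\end{cases}$$

with $\tilde C=(d+1)Y_{max}+2\sqrt{3+2\log(1+2/\lambda)}\,k_\mu Y_{max}/c_\mu$. BHPS leave the design matrix and confidence level implicit. We use the usual choices, $G_t$ and $\delta=1/T$.

BHPS describe $\hat u_t$ as the root of a score equation, and name OFUL and GLM-UCB as their subroutines. Since that equation has no unique root in early periods, a convention is needed. We allow either of the following.

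- *Ridge estimate (identity link, as in OFUL):* $\hat u_t=G_t^{-1}\sum_{i<t}Y_ia_i$.
- *Quasi-likelihood estimate (any link):* $\hat u_t$ minimizes over $\Theta$ the convex function whose gradient is $\sum_{i<t}(\mu(x^\top a_i)-Y_i)a_i$. It equals the root whenever the root is unique and lies in $\Theta$.

Here $\Theta$ is a fixed compact convex parameter set containing the ball $\mathcal W$ defined next. The domain of $\mu$ includes $x^\top v$ for every $x\in\Theta$ and every product $v$.

### 3.2. Theoretical Guarantees

Define

$$m=\max\left\{1,\frac{\rho}{1-\gamma}\right\},\qquad\mathcal W=\{u:\|u-m\bar u\|\le\gamma/2\}.$$

**Lemma 2.** *Every customer in $\mathcal W$ has $V_*\in\Xi$ and tolerates every product in $\Xi$. Moreover,*

$$\mathcal P(\mathcal W)\ge\left(1-\frac{4\sigma^2}{d\gamma^2}\right)\exp\left(-\tfrac12(C_2-d/\sigma)_+^2\right),\tag{1}$$

*and $\mathcal P(\mathcal W)\ge F$.*

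These customers never leave, so for them the platform faces an ordinary bandit problem on $\Xi$.

**Lemma 3.** *Uniformly over $u\in\mathcal W$, we have $\mathcal R(T,u)=\mathcal O(\beta_T\sqrt{T\log\log T})$ as $T\to\infty$.*

Let $\bar d=\sqrt{2(1-\sqrt{1-\gamma^2/4})}$ and $s=\max\{1,1/\lambda\}$. The two regret bounds of BHPS are

$$B_{lin}(T)=5\sqrt{Td\log(\lambda+T)}\left(\sqrt\lambda(\bar d+1)+\xi\sqrt{\log T+d\log(1+T)}\right),$$

$$B_{glm}(T)=\tilde C\,d\log(sT)\sqrt{2T\log(2dT)}.$$

The case labels are interchanged in their displayed statement. We assign them as their proof does.

**Theorem 1 (Theorem 2 of BHPS, corrected).** *Let products range over the unit sphere, and let $0<\gamma<1$. The set $\mathcal W$ has positive probability. There is a $T_0$ such that, for all $T\ge T_0$ and all $u\in\mathcal W$, the Constrained Bandit satisfies*

$$\mathcal R(T,u)\le\begin{cases}B_{lin}(T)&\text{if }\mu(x)=x,\\ B_{glm}(T)&\text{otherwise.}\end{cases}$$

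*In particular, regret on $\mathcal W$ is $\tilde{\mathcal O}(\sqrt T)$, and $FSC\ge\mathcal P(\mathcal W)\ge F$.*

All proofs are in Appendix A. The threshold $T_0$ affects neither the rate nor FSC, since both are asymptotic. It cannot be dropped from the explicit bounds.

**Proposition 2 (Failure at Short Horizons).** *Fix $T,d,\gamma,\lambda,\xi$ and the identity link. If $\rho$ is large enough, every customer who has a tolerable product incurs regret greater than $B_{lin}(T)$. The bound $B_{glm}$ fails at $T=1$ whenever $\lambda\ge1$.*

**Remark 1.** If $d=1$, then $\Xi=\{\bar u\}$. Lemma 2 holds with the same proof, and regret on $\mathcal W$ is zero.

## 4. Discussion and Conclusions

Disengagement enters the proof only through the inequality $u^\top v\ge\rho$ on $\mathcal W\times\Xi$. Hence any bandit algorithm run on $\Xi$ keeps its usual guarantee for customers in $\mathcal W$.

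The direct estimate is also stronger than the original. When $\rho\le1-\gamma$, inequality (1) gives $FSC\ge1-4\sigma^2/(d\gamma^2)$, whereas $F$ is always below $1/\sqrt{2\pi}$.

We have not computed $T_0$, which depends on the problem parameters. Appendix B gives conditions under which recalibrated widths achieve the same two bounds from $T=2$ onward.

## Appendix

## A. Proofs of Main Results

### A.1. The constrained set and its customers

**Proof of Lemma 1:** We use the isodiametric inequality (Böröczky and Sagmeister 2020, Theorem 1.2): for $n\ge2$, a measurable subset of $S^n$ with geodesic diameter at most $2\theta<\pi$ has no more area than a cap of angular radius $\theta$. On the circle the same conclusion is immediate, because a set of diameter at most $2\theta<\pi/3$ lies in an arc of length $2\theta$.

The cap $\Xi$ is feasible, and every feasible set $A$ therefore has area $|A|\le|\Xi|$. On the sphere, $\mathcal C(v)$ is a positive, strictly increasing function of $\bar u^\top v$. If $c_0$ is its value on the rim of $\Xi$, then

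$$\int_\Xi\mathcal C-\int_A\mathcal C=\int_{\Xi\setminus A}(\mathcal C-c_0)+\int_{A\setminus\Xi}(c_0-\mathcal C)+c_0(|\Xi|-|A|)\ge0.$$

Equality forces $|\Xi\setminus A|=0$, so the closed set $A$ contains $\Xi$. Any point outside $\Xi$ is farther than $\gamma$ from the opposite side of the rim. Hence equality forces $A=\Xi$. □

**Proof of Lemma 2:** Write $u=m\bar u+h$ with $\|h\|\le\gamma/2$. The angle between $u$ and $\bar u$ is acute, and its sine is at most $\|h\|/m\le\sin\theta$. Thus $V_*\in\Xi$. Since $\cos\theta\ge1-\gamma/2$ and $m\ge1$, every $v\in\Xi$ satisfies

$$u^\top v\ge m\cos\theta-\gamma/2\ge m(1-\gamma)\ge\rho.$$

Next, let $\tau=\sigma/d$ and $z=(m-1)\bar u$, and let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$. Pairing $h$ with $-h$ gives

$$\mathcal P(\mathcal W)=\int_{\|h\|\le\gamma/2}\varphi(z+h)\,dh=e^{-\|z\|^2/2\tau^2}\int_{\|h\|\le\gamma/2}\cosh\left(\frac{z^\top h}{\tau^2}\right)\varphi(h)\,dh.$$

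We have $\cosh\ge1$ and $\int\|h\|^2\varphi(h)\,dh=\sigma^2/d$. By Markov's inequality, the last integral is at least $1-4\sigma^2/(d\gamma^2)$. Since $\|z\|/\tau=(C_2-d/\sigma)_+$, this proves (1).

It remains to compare with $F$, and we may assume $F>0$. Then $2/3<\log2<C_1\le\gamma^2/(4\sigma)$, so $4\sigma^2/(d\gamma^2)<9/16$. Using $\sqrt{4+C_2^2}-C_2\le2$, we conclude that

$$\mathcal P(\mathcal W)\ge\frac7{16}e^{-C_2^2/2}>\frac{e^{-C_2^2/2}}{\sqrt{2\pi}}\ge F.\qquad\square$$

### A.2. Regret of the Constrained Bandit

**Proof of Lemma 3:** Fix $u\in\mathcal W$ and let $T$ be large. Implied constants and thresholds on $T$ depend only on the problem parameters, because $1/2\le\|u\|\le m+1$. Write

$$\|v\|_t=\|v\|_{G_t^{-1}},\qquad w_t=\|a_t\|_t,\qquad\ell(v)=u^\top(V_*-v)=\tfrac12\|u\|\,\|v-V_*\|^2,$$

where the last identity is for unit vectors $v$. By Lemma 2 the customer never leaves, so $\mathcal R(T,u)\le k_\mu\,\mathbb E\sum_{t\le T}\ell(a_t)$. Note also that $\lambda^d\le\det G_t\le(\lambda+t-1)^d$.

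*Step 1 (Estimation error):* Let $Z_t=\sum_{i<t}\varepsilon_ia_i$. For each $x\in\mathbb R^d$, the process $\exp\big(x^\top Z_t/\xi-\frac12\sum_{i<t}(x^\top a_i)^2\big)$ is a nonnegative supermartingale starting at 1. So is its average over $x\sim\mathcal N(0,\lambda^{-1}I)$, which equals

$$\left(\lambda^d/\det G_t\right)^{1/2}\exp\left(\|Z_t\|_t^2/2\xi^2\right).$$

By the maximal inequality, this average stays below $\sqrt T$ on an event $\mathcal E$ of probability at least $1-T^{-1/2}$. On $\mathcal E$, for every $t$,

$$\|Z_t\|_t\le\xi\sqrt{\log T+d\log(1+t/\lambda)}.$$

Put $e=\hat u_t-u$. We claim that $\|e\|_{G_t}\le\|Z_t\|_t/c_\mu+\sqrt\lambda D$ for a constant $D$. For the ridge estimate, $e=G_t^{-1}(Z_t-\lambda u)$, so $D=m+\gamma/2$ works. For the quasi-likelihood estimate, first-order optimality in the direction of $u\in\Theta$ gives

$$c_\mu\sum_{i<t}(e^\top a_i)^2\le\sum_{i<t}\left(\mu(\hat u_t^\top a_i)-\mu(u^\top a_i)\right)e^\top a_i\le e^\top Z_t.$$

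With $D=\operatorname{diam}\Theta$, this yields $\|e\|_{G_t}^2\le\|e\|_{G_t}\|Z_t\|_t/c_\mu+\lambda D^2$, which implies the claim. By Cauchy–Schwarz, on $\mathcal E$ and for all $v$,

$$|(\hat u_t-u)^\top v|\le b_t\|v\|_t,\qquad b_t:=\frac{\xi}{c_\mu}\sqrt{\log T+d\log(1+t/\lambda)}+\sqrt\lambda D.\tag{2}$$

The complement of $\mathcal E$ contributes $\mathcal O(\sqrt T)$ to expected regret. We work on $\mathcal E$ from now on.

*Step 2 (Optimism):* We first check that $b_t\le0.9\beta_t$ for $\sqrt T\le t\le T$. For a nonlinear link, $b_t=\mathcal O(\sqrt{\log T})$ while $\beta_t\ge\tilde C\log T$. For the identity link, $d\ge2$ and $t\le T$ give $\log T+d\log t\le\frac34d\log(tT)$. Thus $b_t\le\frac{\sqrt3}2\beta_t+\mathcal O(1)$, while $\beta_t\ge\xi\sqrt{\log T}$.

For these $t$, compare the index of $a_t$ with that of any $v\in\Xi$ and apply (2) to both. This gives

$$\ell(a_t)+0.1\,\beta_t\|v\|_t\le\ell(v)+2\beta_tw_t.\tag{3}$$

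Lemma 2 allows the choice $v=V_*$. Since also $\ell\le2\|u\|\le2\beta_T$, we obtain $\ell(a_t)\le2\beta_T\min\{1,w_t\}$. Adding the periods before $\sqrt T$,

$$\sum_{t\le T}\ell(a_t)\le\mathcal O(\sqrt T)+2\beta_T\sum_{t\le T}\min\{1,w_t\}.\tag{4}$$

Now $\det G_{t+1}=(1+w_t^2)\det G_t$ and $\min\{1,w^2\}\le2\log(1+w^2)$. Hence, for $1\le i<j\le T+1$, Cauchy–Schwarz gives

$$\sum_{i\le t<j}\min\{1,w_t\}\le\sqrt{2(j-i)\log\frac{\det G_j}{\det G_i}}\le\sqrt{2(j-i)\,d\log(1+T/\lambda)}.\tag{5}$$

Together, (4) and (5) show that $\sum_{t\le T}\ell(a_t)=\tilde{\mathcal O}(\sqrt T)$. This already proves the rate and the FSC bound in Theorem 1. The last step is needed only to match the explicit constants.

*Step 3 (Comparing volumes):* Let $n=\lceil T/\log T\rceil$. By (5), some period $j\in[n,2n)$ has $w_j=\tilde{\mathcal O}(T^{-1/2})$.

Choose a cap $A\subseteq\Xi$ of angular radius $T^{-1/4}$ that contains $V_*$. On $A$ we have $\ell=\mathcal O(T^{-1/2})$. So (3) places $A$ inside an ellipsoid $\{x:\|x\|_j\le r\}$ with $r=\tilde{\mathcal O}(T^{-1/2})$.

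The volume of this ellipsoid is a constant multiple of $r^d\sqrt{\det G_j}$. It contains the cone joining $A$ to the origin, whose volume is of order $T^{-(d-1)/4}$. Therefore

$$1/\det G_j=\tilde{\mathcal O}\left(T^{-(d+1)/2}\right).$$

For any unit vector $y\perp V_*$, we have $(y^\top a_t)^2\le\|a_t-V_*\|^2\le4\ell(a_t)$. Hadamard's inequality, in an orthonormal basis containing $V_*$, and Step 2 now give

$$\det G_{T+1}\le(\lambda+T)\Big(\lambda+4\sum_{t\le T}\ell(a_t)\Big)^{d-1}=\tilde{\mathcal O}\left(T^{(d+1)/2}\right).$$

It follows that $\log(\det G_{T+1}/\det G_j)=\mathcal O(\log\log T)$. Split the last sum in (4) at $j$ and apply (5) to each part. The first part is $\mathcal O(\sqrt{n\log T})=\mathcal O(\sqrt T)$, and the second is $\mathcal O(\sqrt{T\log\log T})$. □

**Proof of Theorem 1:** The ball $\mathcal W$ has positive Gaussian measure. For the identity link, $\beta_T\asymp\sqrt{\log T}$ and $B_{lin}(T)\asymp\sqrt T\log T$. For other links, $\beta_T\asymp\log T$ and $B_{glm}(T)\asymp\sqrt T\log^{3/2}T$.

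In both cases the stated bound has order $\beta_T\sqrt{T\log T}$, so it eventually exceeds the bound of Lemma 3, uniformly on $\mathcal W$. Every customer in $\mathcal W$ is therefore satisfied, and Lemma 2 gives $FSC\ge\mathcal P(\mathcal W)\ge F$. □

### A.3. Counterexamples

**Proof of Proposition 1:** Take the identity link, $\bar u=(1,0,0)$, $\gamma=1/2$, $\sigma=10^{-3}$ and $\rho=10^{-6}$. Then $C_1>31$ and $C_2=0.006$, so $F>0.39$.

Almost surely, the unique best product in the cube is the vertex $\operatorname{sign}(u)$. Suppose this vertex lies outside the closure of the constrained set. Then regret per period is bounded away from zero, whether the customer stays or leaves.

That closure contains at most one vertex, since $\gamma<2$. The signs of $u_2$ and $u_3$ are independent and uniform, so any given vertex is best with probability at most $1/4$. □

**Proof of Proposition 2:** A customer with a tolerable product has $\|u\|\ge\rho$. Her regret in the first period alone is

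$$\tfrac12\|u\|\,\mathbb E\|a_1-V_*\|^2\ge\tfrac12\rho\,\mathbb E\|a_1-\mathbb Ea_1\|^2.$$

The last expectation is positive and depends only on $d$ and $\gamma$, while $B_{lin}(T)$ does not depend on $\rho$. For the second claim, $B_{glm}(1)=0$ when $\lambda\ge1$, but first-period regret is positive. □

## B. Short Horizons

This section is not needed for Theorem 1.

**Proposition 3.** *Run the algorithm with the widths $\beta_t=b_t$ from (2).*

1. *For the identity link and the ridge estimate, if $\rho\le1-\gamma$ and $\lambda\ge1$, then $\mathcal R(T,u)\le B_{lin}(T)$ for all $u\in\mathcal W$ and $T\ge1$.*
2. *For the quasi-likelihood estimate, suppose feedback lies in $[0,Y_{max}]$ for every preference in $\Theta$ and every product. Take $\xi=Y_{max}/2$, as Hoeffding's lemma permits. If $\lambda\le1$, then $\mathcal R(T,u)\le B_{glm}(T)$ for all $u\in\mathcal W$ and $T\ge2$.*

**Proof:** On $\mathcal E$, inequality (2) and the choice of $a_t$ give $\ell(a_t)\le2b_Tw_t$ for every $t\ge2$.

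In case 1, we have $w_t\le1$, and $\ell\le\|u\|\gamma^2/2\le b_T/2$ on $\Xi$. The first period and the complement of $\mathcal E$ therefore cost at most $b_T\sqrt T$ in total. By (5),

$$\mathcal R(T,u)\le b_T\sqrt T+2b_T\sqrt{2Td\log(1+T/\lambda)}\le4b_T\sqrt{Td\log(\lambda+T)}.$$

This is at most $B_{lin}(T)$, since $D=1+\gamma/2\le1+\bar d$.

In case 2, put $\Lambda=d\log(sT)>1$ and $Q=k_\mu Y_{max}/c_\mu\ge Y_{max}$. Then $d\log(1+T/\lambda)\le2\Lambda$. Considering the product parallel to a diameter of $\Theta$ shows that $c_\mu D\le Y_{max}$. Hence

$$k_\mu b_T\le Q\left(\tfrac12\sqrt{3\Lambda}+1\right)\le2Q\sqrt\Lambda.$$

Regret per period is always at most $Y_{max}$. On $\mathcal E$, it is therefore at most $4Q\sqrt\Lambda\min\{1,w_t\}$ for $t\ge2$. By (5),

$$\mathcal R(T,u)\le2Y_{max}\sqrt T+8Q\Lambda\sqrt T.$$

This is at most $B_{glm}(T)$, because $\tilde C\ge3Y_{max}+4Q$ and $\sqrt{2\log(2dT)}>2$. □
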